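\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PSet}{\mathcal{P}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Pw}{\overline{\mathsf{P}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\iss}{\textsc{iss}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

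\title{\Large\bf Necessary and Sufficient Conditions for Robust ISS\\ and Disturbance Attenuation of Randomly Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input-to-state stability (\iss) of nonlinear systems under Markovian switching, or semi-Markov switching with bounded holding times, for disturbances that may depend on the past of the switching signal. We call \iss{} robust if it survives an extra additive disturbance with some positive state-dependent weight. For deterministic systems, and for systems that the disturbance can steer, this is no restriction. Robust \iss{} in mean and robust \iss{} in probability are both equivalent to a pair of conditions: undisturbed solutions tend to zero in probability, uniformly on bounded sets, and the worst-case tail of the return time to a ball is integrable. Bounded mean return times are not enough. When the switching is Markovian and the origin is stable in probability, we give an equivalent Lyapunov condition, with one function for each dyadic time scale. For steerable systems with such an origin, an \iss{} estimate at switching instants implies one at all times. Finally, we determine exactly when dynamic mode-dependent feedback can make a control-affine system robustly \iss{} with respect to actuator disturbances.
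\end{abstract}

\section{Introduction}

Input-to-state stability (\iss) owes much of its usefulness to two theorems. One says that the \iss{} estimate is equivalent to the existence of a Lyapunov function, and to the existence of a gain margin~\cite{SW}. The other says that a smoothly stabilizable control-affine system can be made \iss{} with respect to actuator disturbances~\cite{S89}; see also~\cite{S90}.

Chatterjee and Liberzon~\cite{CL} began the study of \iss{} for systems whose vector field is selected by a random switching signal. They singled out as the natural goal the estimate
\begin{equation}\label{e:ideal}
\EE\bigl[\alpha(|x(t)|)\bigr]\le\beta(|x_0|,t)+\gamma(\|d\|),\qquad t\ge0,
\end{equation}
and described two obstacles to it. The first is \emph{gluing}: a gain-margin argument controls each excursion away from a ball, but not the excursion that happens to straddle a given time. The second is \emph{interpolation}: an estimate at the switching instants says nothing directly about a fixed time. They also noted that the same difficulties leave gaps in the proofs of \iss{} in probability for diffusions in~\cite{KD,WXZ}.

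Later work on fixed-time estimates has concentrated on sufficient conditions. These follow from a Lyapunov function with a linear or convex decay rate~\cite{DKW,HM,MC}, and in discrete time from excursion estimates~\cite{CP}. For diffusions, estimates in probability are stated under much weaker decay rates in the recent papers~\cite{CJS,MNGPT}. The closest converse theory is that of Teel, Hespanha and Subbaraman~\cite{THS}. It treats discrete time and a notion of \iss{} built on recurrence, which does not bound the state at a prescribed time. We know of no earlier necessary and sufficient condition for~\eqref{e:ideal} for general nonlinear randomly switched systems.

In this article we give such a condition, for Markovian switching and for semi-Markov switching with bounded holding times. Disturbances may depend on the past of the switching signal. The estimate is required to be robust to one extra additive disturbance with a positive weight of our choosing; this is automatic when the given disturbance can already steer the state. The decisive quantity is
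\begin{equation}\label{e:key}
\int_0^\infty\ \sup\ \PP(\text{return time to a ball}>t)\dd t,
\end{equation}
where the supremum is over bounded sets of initial states and disturbances. With the supremum outside the integral, this would be the worst-case mean return time, which is what a Foster--Lyapunov function bounds. The order of the two operations is the content of the gluing problem. From this characterization we derive an interpolation theorem for steerable systems with a stable origin, a converse Lyapunov theorem for Markovian switching, and a counterpart of the theorem of~\cite{S89} for dynamic feedback.

Several ideas are borrowed. The last-exit decomposition is in the tradition of Hajek~\cite{Hajek} and of Pemantle and Rosenthal~\cite{PR}, whose counterexamples also aim many excursions at a single time. We turn that device into a necessity proof valid for every steerable system. Sequences of drift functions occur, in a different form, in~\cite{TT}. Our smoothing step combines Krylov's shaking of coefficients~\cite{Krylov} with the variable-radius mollifier of~\cite{KT}.

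Definitions are collected in \S\ref{s:prelims}. The analysis results are stated and discussed in \S\ref{s:ana} and proved in \S\ref{s:proofs}. Synthesis is the subject of \S\ref{s:syn}, and \S\ref{s:concl} records what remains open.

\section{Preliminaries}\label{s:prelims}

We write $|\cdot|$ for the Euclidean norm and $\B_r$ for the closed ball of radius $r$ about the origin. The classes $\Kinf$ and $\KL$ have their usual meaning.

\subsection{Randomly switched systems with disturbance inputs}

Let $\PSet$ be a finite set, and consider
\begin{equation}\label{e:sys}
\dot x=f_\sigma(x,d),\qquad x(0)=x_0\in\R^n.
\end{equation}
Throughout, each $f_i$ is locally Lipschitz, $f_i(0,0)=0$, and each subsystem $\dot x=f_i(x,d)$ is forward complete. By~\cite[Corollary~2.11]{AS}, forward completeness is equivalent to the existence of smooth proper functions $W_i\ge0$ and $\chi\in\Kinf$ with
\begin{equation}\label{e:fc}
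\nabla W_i(x)\cdot f_i(x,d)\le W_i(x)+\chi(|d|).
\end{equation}

The signal $\sigma$ is constant between switching instants $0=\tau_0<\tau_1<\cdots$. Given the past, the law of $(\tau_{\nu+1}-\tau_\nu,\sigma(\tau_{\nu+1}))$ depends only on $\sigma(\tau_\nu)$. The chain $(\sigma(\tau_\nu))$ is irreducible, and it may repeat a mode.

\begin{defn}
The signal is of \emph{class M} if each holding time is exponential and independent of the next mode; then $\sigma$ is a Markov chain, with generator $(q_{ij})$, and we put $\Delta:=0$. It is of \emph{class BH} if all holding times are at most some $\Delta<\infty$.
\end{defn}

We always assume one of these two classes. Class BH contains the class UH of~\cite{CL}, in which holding times are i.i.d.\ uniform and modes are i.i.d.

We work on the canonical space of the sequence $(\tau_\nu,\sigma(\tau_\nu))$, with its natural filtration $(\F_t)$. An \emph{input} is a progressively measurable process $d$ with $\|d\|:=\sup_{t,\omega}|d(t,\omega)|<\infty$. Deterministic inputs are a special case. We write $\Pw_{r,s}(\cdot)$ for the supremum of the probability of an event over all initial modes, all $x_0\in\B_r$, and all inputs with $\|d\|\le s$.

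For a stopping time $\theta$, let $\theta^+:=\theta$ in class M, and let $\theta^+$ be the first switching instant not earlier than $\theta$ in class BH. We call $\theta^+$ a \emph{restart time}. It satisfies $\theta^+\le\theta+\Delta$, and given $\F_{\theta^+}$ the shifted process is again a solution of~\eqref{e:sys}, with the shifted input.

The following facts hold for inputs bounded by $s$. They come from local boundedness of the $f_i$, inequality~\eqref{e:fc}, tightness of the number of switches in $[0,L]$, and Gronwall's inequality.
\begin{enumerate}[(F1)]
\item For each $r$ there is $h=h(r,s)>0$ such that a solution in $\B_r$ stays in $\B_{r+1}$ for time $h$. There is also $r^+=r^+(r,s)$ such that $x(\theta)\in\B_r$ implies $x\in\B_{r^+}$ on $[\theta,\theta^+]$. In class M, $r^+=r$.
\item $\Pw_{r,s}(\sup_{t\le L}|x(t)|>R)\to0$ as $R\to\infty$.
\item Let $f^l_i\to f_i$ locally uniformly, and let $x^l$ and $x$ be solutions with the same initial data and input. Then $\Pw_{r,s}(\sup_{t\le L}|x^l(t)-x(t)|>\eps)\to0$.
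\end{enumerate}

\subsection{Input-to-state stability}

\begin{defn}
Each estimate below is required for all initial modes, initial states and inputs, with $\alpha,\gamma\in\Kinf$ and $\beta\in\KL$. The system~\eqref{e:sys} is
\begin{itemize}
\item \emph{\iss{} in $L_1$} if~\eqref{e:ideal} holds for some $\alpha,\beta,\gamma$;
\item \emph{\iss{} in probability} if for each $\eps>0$ there are $\beta,\gamma$ with $\PP\bigl(|x(t)|\le\beta(|x_0|,t)+\gamma(\|d\|)\bigr)\ge1-\eps$ for all $t\ge0$;
\item \emph{\iss{} in $L_1$ at switching instants} if $\EE[\alpha(|x(\tau_\nu)|)]\le\beta(|x_0|,\nu)+\gamma(\|d\|)$ for all $\nu$ and some $\alpha,\beta,\gamma$.
\end{itemize}
It is \emph{$0$-stable} if $\Pw_{r,0}(\sup_t|x(t)|>\eps)\to0$ as $r\to0$, for each $\eps>0$.
\end{defn}

\begin{defn}
An \emph{enlargement} of~\eqref{e:sys} is a system
\[
\dot x=f_\sigma(x,d)+b(x)w
\]
with input $(d,w)$, where $b:\R^n\to\,]0,\infty[$ is smooth and the subsystems are forward complete. A property holds \emph{robustly} if some enlargement has it.
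\end{defn}

The weight $b$ may be as small as we like. A deterministic \iss{} system is always robustly \iss: take a dissipative \iss-Lyapunov function $V$ from~\cite{SW}, and $b\le1/(1+|\nabla V|)$.

\begin{defn}
The system~\eqref{e:sys} is \emph{steerable} if one of the following holds:
\begin{enumerate}[(St1)]
\item $d=(d',w)$ and $f_i(x,d)=f_i'(x,d')+G_i(x)w$, with every $G_i(x)$ invertible;
\item $\sigma$ is of class M, and for each $r$ there is $s$ such that each subsystem can be driven between any two points of $\B_r$ in unit time, by an input bounded by $s$ that depends measurably on the two points.
\end{enumerate}
\end{defn}

Enlargements and systems $\dot x=f_\sigma(x)+d$ satisfy (St1). Under Markovian switching, controllable linear subsystems and disturbed chains of integrators satisfy (St2).

\section{Analysis Results}\label{s:ana}

\subsection{Integrable return times}

Let $T_R:=\inf\{t\ge0: x(t)\in\B_R\}$, and put
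\[
H^R_{r,s}(t):=\Pw_{r,s}(T_R>t),\qquad J^R_{r,s}:=\int_0^\infty H^R_{r,s}(t)\dd t.
\]
Thus $H^R_{r,s}(t)=1$ for $t<0$. We say that $\B_R$ is \emph{$s$-tame} if $J^R_{r,s}<\infty$ for every $r$. Consider three conditions.
\begin{itemize}
\item[(Z)] $\Pw_{r,0}(|x(t)|>\eps)\to0$ as $t\to\infty$, for all $r,\eps>0$.
\item[(R)] For every $s\ge0$ some ball is $s$-tame.
\item[(P)] With either $\vartheta_\nu\equiv\nu$ or $\vartheta_\nu\equiv\tau_\nu$, there are $p_0>0$, $\beta\in\KL$ and $\gamma\in\Kinf$ such that every solution satisfies $\PP\bigl(|x(\vartheta_\nu)|\le\beta(|x_0|,\nu)+\gamma(\|d\|)\bigr)\ge p_0$ for all $\nu$.
\end{itemize}
Condition (P) asks for the \iss{} bound only along a sequence of times, and only with some positive probability.

\begin{theorem}\label{t:main}
Let $\sigma$ be of class M or BH. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item the system is robustly \iss{} in $L_1$;
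\item the system is robustly \iss{} in probability;
\item {\rm(Z)} holds, and {\rm(P)} holds robustly;
\item {\rm(Z)} and {\rm(R)} hold.
\end{enumerate}
If the system is steerable, the word ``robustly'' may be deleted from {\rm(a)--(c)}.
\end{theorem}

\begin{corollary}\label{c:interp}
Let the system be $0$-stable. If it is steerable and \iss{} in $L_1$ at switching instants, then it is \iss{} in $L_1$. Without steerability, the same implication holds between the robust versions of the two properties.
\end{corollary}

\subsection{Lyapunov functions indexed by time scales}

In this subsection $\sigma$ is of class M. Let $E:=\PSet\times(\R^n\setminus\{0\})$ and
\[
\LL_dV(i,x):=\nabla_xV(i,x)\cdot f_i(x,d)+\sum_jq_{ij}V(j,x).
\]

\begin{defn}
An \emph{\iss-Lyapunov scale} is a sequence of continuously differentiable functions $V_k:E\to[0,\infty[$, $k\ge0$, together with Borel sets $A_k$ that cover $E$, such that for some $\alpha_1,\alpha_2,\rho\in\Kinf$:
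\begin{enumerate}[(S1)]
\item $V_k(i,x)\ge\alpha_1(|x|)$ on $A_k$;
\item $\sum_k2^k\sup\{V_k(i,x): i\in\PSet,\ 0<|x|\le r\}\le\alpha_2(r)$ for all $r>0$;
\item $\LL_dV_k\le-2^{-k}V_k\one_{A_k}$ whenever $|x|\ge\rho(|d|)$.
\end{enumerate}
\end{defn}

So $V_k$ decays at rate $2^{-k}$ on its own patch and does not increase elsewhere. A scale with one nonzero term is the exponential gain-margin Lyapunov function of~\cite[\S VI]{CL}. In (S2), as in~\eqref{e:key}, the supremum is taken separately at each time scale.

\begin{theorem}\label{t:lyap}
Let $\sigma$ be of class M. The system admits an \iss-Lyapunov scale if and only if it is $0$-stable and robustly \iss{} in $L_1$. In that case the $V_k$ can be chosen smooth and bounded, and so that $V:=\sum_k2^kV_k$ is smooth on $E$ and satisfies
\[
\alpha_1(|x|)\le V(i,x)\le\alpha_2(|x|),\qquad |x|\ge\rho(|d|)\ \Longrightarrow\ \LL_dV(i,x)\le-\alpha_1(|x|).
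\]
\end{theorem}

\subsection{Discussion}

The examples below explain the form of these results. In the first two, $\sigma$ has two modes which are exchanged at rate one.

\begin{example}\label{x:radial}
Take two smooth radial vector fields with no input. Both equal $-x$ near the origin, and the second points strictly inward. For $y=|x|\ge1$, let $\dot y=1$ in mode $1$ and $\dot y=-1/m(y)$ in mode $2$, where $m>0$. The system is $0$-stable, and each visit to $\B_1$ has a fixed positive chance of ending in the contracting region.

Put $\Psi(y):=\int_1^y(1-m)$, and define
\[
V(2,y):=\int_1^ymD,\qquad V(1,y):=V(2,y)+D(y)-c.
\]
Direct calculation gives $\LL V=0$ for $D=\ee^\Psi$, $c=0$. It gives $\LL V=-1$ for $D(y)=2\ee^{\Psi(y)}\int_y^\infty\ee^{-\Psi}$, $c=1$.

(i) \emph{Robustness is not automatic.} Let $n=1$ and $m\equiv1$. Then $y$ is a symmetric telegraph process, which is recurrent with infinite mean passage times. Solutions converge to $0$ almost surely, and (Z) holds because scalar solutions are ordered. The system is \iss{} in $L_1$ by Lemma~\ref{l:super} below. No ball is tame, so no enlargement is \iss{} in probability. Thus the deterministic fact that global asymptotic stability gives \iss{} after a state-dependent scaling of the input~\cite{S90} does not extend to random switching.

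(ii) \emph{Infinitely many $V_k$ may be needed.} Let $n=1$ and $m(y)=y/(y+2)$. The second choice of $V$ gives finite mean return times, and ordering of solutions gives (R) and (Z). The first choice grows like $y^3$. By optional stopping, level $y$ is reached before a given ball with probability at least a constant times $y^{-3}$. Speeds are bounded, so the tail of $T_R$ is at least a constant times $t^{-3}$. A scale with finitely many nonzero terms would force exponential tails, by~\eqref{e:occ} below.

(iii) \emph{Bounded mean return times do not suffice.} Let $n=2$. On the ray with $\ell:=|x|/|x_2|\in[1,\infty]$, take
\[
m(y)=\ee^{-y}+\ell^2\phi\bigl(\ell(y-\ell)\bigr),
\]
where $\phi$ is a smooth probability density supported in $]0,1[$, and the second term is $0$ if $\ell=\infty$. That term is a bump of mass $\ell$ and width $1/\ell$ located at $\ell$. The integral $\int_1^\infty\ee^{-\Psi}$ is bounded uniformly in $\ell$, and $\int_1^ym\le1+y$. Hence $\EE[T_1]$ is bounded on bounded sets, and (Z) holds.

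Now start in mode $1$ at $y=R+1<\ell$. With probability at least $\ee^{-\ell}$ the state passes the bump before the first switch. To cross back, it must accumulate time $\ell$ in mode $2$ with no intervening stay in mode $1$ longer than $1/\ell$. Each attempt therefore succeeds with probability at most $\exp(-\ell\ee^{-1/\ell})\le\ee^{1-\ell}$, and each failure uses at least one switch. It follows that $H^R_{R+1,0}(\ee^\ell/12)\ge\ee^{-\ell}/3$ for large $\ell$. No ball is tame, so no enlargement is \iss{} in probability.
\end{example}

\begin{example}
\emph{$0$-stability cannot be dropped from Theorem~\ref{t:lyap}.} Consider $\dot x=\sigma x-x^3+d$ with $\sigma=\pm1$. Condition (R) is clear. For $d=0$ we have
\[
x(t)^{-2}\ge2\int_0^t\exp\Bigl(-2\int_u^t\sigma\Bigr)\dd u.
\]
For the stationary chain, time reversal shows that the right side has the law of $2\int_0^t\exp(-2\int_0^u\sigma)\dd u$, which tends to $\infty$ almost surely. So (Z) holds, and the system is robustly \iss{} in $L_1$.

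However, $V=-\log|x|-\sigma/2-(1+\sigma)x^2$ satisfies $\LL_0V=-x^2+2(1+\sigma)x^4\le0$ for $0<|x|\le1/2$, and it is bounded below there. If $|x|$ never reached $1/2$, then $V$ would converge along the solution. This is impossible, since $V$ jumps by at least $1$ at each switch. Hence every nonzero undisturbed solution reaches $|x|\ge1/2$ almost surely.
\end{example}

\begin{example}
\emph{Interpolation fails without further hypotheses.} Let $\sigma$ be of class UH. Let all modes equal Vinograd's planar vector field, whose origin is globally attractive but unstable~\cite[\S40]{Hahn}. By compactness, bounded sets have bounded forward orbits. The only invariant probability measure is the mass at $0$, so time averages of $|x(t)|$ tend to $0$ uniformly on bounded sets. The law of $\tau_\nu$ is asymptotically shift invariant in total variation, and so $\EE|x(\tau_\nu)|\to0$ uniformly on bounded sets. Together with continuous dependence on $x_0$, this gives \iss{} in $L_1$ at switching instants. The estimate~\eqref{e:ideal} fails, since it would imply stability.
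\end{example}

\section{Proofs}\label{s:proofs}

We often use the following consequence of restarting at $\theta^+$. If $x(\theta)\in\B_r$ and the input after $\theta$ is bounded by $s$, then
\begin{equation}\label{e:restart}
\PP\bigl(x\text{ avoids }\B_R\text{ on }[\theta,\theta+t]\bigm|\F_\theta\bigr)\le H^R_{r^+,s}(t-\Delta).
\end{equation}

\subsection{Necessity of integrable return times}

\begin{proposition}\label{p:nec}
A steerable system that satisfies {\rm(P)} satisfies {\rm(R)}.
\end{proposition}

\begin{proof}
We let the disturbance launch many excursions, each chosen to survive until one common time. Condition (P) forces launches to be frequent, while at most one excursion can survive.

\textsl{Step 1: steering.} For each $r$ there are $s',L',p>0$ with the following property. Given a target $(j,y)\in\PSet\times\B_r$ and a stopping time $\theta$ with $x(\theta)\in\B_r$, an input bounded by $s'$ brings $(\sigma,x)$ to $(j,y)$ at a restart time in $[\theta,\theta+L']$, with conditional probability at least $p$.

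Under (St1), move to $y$ along a segment in unit time, and stay there until a switch into mode $j$ occurs. Under (St2), apply $d=0$ for time $h(r,0)$. With probability bounded below, the mode is then $j$ and remains $j$ for one unit of time, during which we drive the state to $y$.

\textsl{Step 2: constants.} Fix $s$ and let $R:=\gamma(s)+1$. Fix $r\ge R$, write $H:=H^R_{r,s}$, and take $s'\ge s$, $L'$ and $p$ from Step 1.

By (P) and a restart, there is $L$ with the following property. From any stopping time at which $|x|\le\gamma(s')$, a solution whose input is thereafter bounded by $s$ visits $\B_R$ within time $L$ with conditional probability at least $p_0/2$. Indeed, choose $\nu$ with $\beta(\gamma(s')^+,\nu)\le1$, and then $L$ with $\PP(\vartheta_\nu>L-\Delta)\le p_0/2$ for every initial mode.

Put $c:=p_0^2p/4$. Choose an integer $\ell$ so large that, with $t_m:=\vartheta_{m\ell}$, each window $I_m:=[t_m,t_{m+1}[$ is longer than $L+L'$ with probability at least $1-c$. The holding times have a bounded conditional exponential moment, so there is $C$ with
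\begin{equation}\label{e:clock}
\PP(t_{m+k}-t_m>Ck)\le\ee^{-k}\qquad(m\ge0,\ k\ge1).
\end{equation}

\textsl{Step 3: the disturbance.} Fix an integer $M$. For $0\le m<M$, choose an initial pair $z_m\in\PSet\times\B_r$ and an input $d_m$ with $\|d_m\|\le s$ for which
\[
\PP\bigl(T_R>C(M-m)\bigr)\ge\tfrac12H\bigl(C(M-m)\bigr).
\]
\emph{Trial $m$} consists of applying $d_m$ from the pair $z_m$ until $\B_R$ is reached.

Start at $x_0=0$. In window $I_m$, $m<M$, wait for the first visit to $\B_R$, letting any earlier trial run on. Then make one attempt to steer to $z_m$, and abandon it after time $L'$ or at $t_{m+1}$, whichever comes first. If the attempt succeeds, launch trial $m$. When neither a trial nor steering is under way, set $d=0$. This input is bounded by $s'$.

\textsl{Step 4: counting.} By (P), $|x(t_m)|\le\gamma(s')$ with probability at least $p_0$. At time $t_m$ no earlier steering is under way. If the end of $I_m$ were ignored, Steps 1 and 2 would therefore give a launch by time $t_m+L+L'$ with probability at least $p_0\cdot(p_0/2)\cdot p=2c$. Subtracting the probability that $I_m$ is too short, we see that trial $m$ is launched with probability at least $c$.

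Let $E_m$ be the event that trial $m$ is launched and lasts longer than $C(M-m)$. Launches occur at restart times, so $\PP(E_m)\ge\frac c2H(C(M-m))$. If $E_m$ occurs and $t_M-t_m\le C(M-m)$, then trial $m$ is running at time $t_M$. This can hold for at most one $m$. Hence
\[
\sum_{m<M}\one_{E_m}\le1+\sum_{m<M}\one_{\{t_M-t_m>C(M-m)\}}.
\]
Taking expectations and using~\eqref{e:clock} gives $\sum_{k=1}^MH(Ck)\le4/c$. The constants $c$ and $C$ do not depend on $M$, and $H$ is nonincreasing, so $J^R_{r,s}<\infty$.
\end{proof}

\subsection{Gluing}

\begin{lemma}\label{l:glue}
Condition {\rm(R)} implies that, for every $s$,
\begin{equation}\label{e:ub}
\lim_{R'\to\infty}\ \sup_r\ \limsup_{t\to\infty}\ \Pw_{r,s}(|x(t)|>R')=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\B_R$ be $s$-tame, $h:=h(R,s)$, $R_1:=(R+1)^+$ and $R'>R_1$. Suppose that $T_R\le t$ and $|x(t)|>R'$. Let $t'$ be the last visit to $\B_R$ before $t$, and choose the integer $j\ge1$ with $t-jh\in\,]t',t'+h]$. Then $x(t-jh)\in\B_{R+1}$, and $x$ avoids $\B_R$ on $[t-jh,t]$. Summing over $j$, and restarting at $(t-jh)^+$, we obtain
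\[
\Pw_{r,s}(|x(t)|>R')\le H^R_{r,s}(t)+\sum_{j\ge1}\min\Bigl\{H^R_{R_1,s}(jh-\Delta),\ \Pw_{R_1,s}\Bigl(\sup_{u\le jh}|x(u)|>R'\Bigr)\Bigr\}.
\]
The first term tends to $0$ as $t\to\infty$. The series does not depend on $r$ or $t$. It tends to $0$ as $R'\to\infty$, by (F2) and dominated convergence.
\end{proof}

\begin{lemma}\label{l:super}
If {\rm(Z)} holds and~\eqref{e:ub} holds for every $s$, then the system is \iss{} in $L_1$.
\end{lemma}

\begin{proof}
By~\eqref{e:ub} and (F2), choose $0<R_1<R_2<\cdots\to\infty$ with
\[
\sup_t\Pw_{j,j}(|x(t)|>R_j)\le2^{-j},\qquad \sup_r\limsup_{t\to\infty}\Pw_{r,j}(|x(t)|>R_j)\le2^{-j}.
\]
Take $\alpha\in\Kinf$ with $\alpha(R_j)=j$. For $\eps>0$ and every integer $K\ge1$,
\begin{equation}\label{e:layer}
\alpha(|x|)\le\alpha(\eps)+K\one_{\{|x|>\eps\}}+\sum_{j\ge K}\one_{\{|x|>R_j\}}.
\end{equation}
Let $\Phi(r,s,t)$ be the supremum of $\EE[\alpha(|x(u)|)]$ over $u\ge t$, all initial modes, $x_0\in\B_r$ and $\|d\|\le s$. Let $\gamma_0(s):=\sup_r\lim_{t\to\infty}\Phi(r,s,t)$. By~\eqref{e:layer}, both functions are finite.

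We claim that $\gamma_0(s)\to0$ and $\Phi(s,s,0)\to0$ as $s\to0$. Fix $\eps$ and $K$. By (Z) and (F3), there are $L\ge\Delta$ and $s_0\le1$ such that $\Pw_{R_K^+,s_0}(|x(u)|>\eps)\le2^{1-K}$ for $u\in[L-\Delta,L]$. Restarting at $(t-L)^+$ gives, for $\|d\|\le s_0$ and $t\ge L$,
\[
\PP(|x(t)|>\eps)\le\PP(|x(t-L)|>R_K)+2^{1-K}.
\]
So $\gamma_0(s_0)$ and $\Phi(1,s_0,L)$ are at most $\alpha(\eps)+(3K+2)2^{-K}$. Moreover $|x|\le\eps$ on $[0,L]$ when $x_0$ and $d$ are small enough. This proves the claim.

Choose $\gamma\in\Kinf$ with $\gamma(s)\ge\max\{\Phi(s,s,0),\gamma_0(2s)\}$, and set
\[
\beta_0(r,t):=\sup_{s\ge0}\ \max\{\Phi(r,s,t)-\gamma(s),0\}.
\]
Only $s\le r$ contribute, so $\beta_0(r,t)\le\Phi(r,r,0)$. Splitting $[0,r]$ into $[0,2^{-K}r]$ and $K$ dyadic intervals shows that $\limsup_{t\to\infty}\beta_0(r,t)\le\gamma_0(2^{-K}r)$ for every $K$. Thus $\beta_0$ is monotone in each argument, and it tends to $0$ both as $r\to0$ and as $t\to\infty$. Such a function has a majorant $\beta\in\KL$, and~\eqref{e:ideal} follows.
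\end{proof}

\subsection{Robustness of integrable return times}

\begin{lemma}\label{l:cycle}
Let $\B_\varrho$ be $s$-tame, and suppose that $H^R_{\varrho^+,s}(L)\le1/2$ for some $L>0$. Then $\B_R$ is $s$-tame. More precisely, with $h:=h(\varrho,s)$ and $K:=\lceil(L+\Delta)/h\rceil$,
\begin{equation}\label{e:cycle}
H^R_{r,s}(t)\le H^\varrho_{r,s}(t/3)+\sum_{j\ge1}2^{-\lfloor(j-1)/K\rfloor}H^\varrho_{(\varrho+1)^+,s}\Bigl(\frac t{3j^2}-h-\Delta\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_0:=T_\varrho$, and let $\theta_j$ be the first visit to $\B_\varrho$ not earlier than $\theta_{j-1}+h$. Since $\theta_{j+K}\ge\theta_j+L+\Delta$, inequality~\eqref{e:restart} gives $\PP(T_R>\theta_j)\le2^{-\lfloor j/K\rfloor}$.

Suppose $T_R>t$. As $\frac13+\sum_j\frac1{3j^2}<1$, either $\theta_0>t/3$, or some $j\ge1$ satisfies both $T_R>\theta_{j-1}$ and $\theta_j-\theta_{j-1}>t/(3j^2)$. Applying~\eqref{e:restart} at $\theta_{j-1}+h$ proves~\eqref{e:cycle}. The right side is integrable because $\sum_jj^22^{-j/K}<\infty$.
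\end{proof}

\begin{lemma}\label{l:approx}
Let $f^l_i\to f_i$ locally uniformly, and mark quantities that belong to $f^l$ with $[l]$. Suppose that $\B_R$ is $s$-tame for $f$, and that for some $\varrho$ the function $\sup_lH^\varrho_{r,s}[l]$ is integrable for every $r$. If $R'>R$, then $\B_{R'}$ is $s$-tame for $f^l$ for all large $l$, and
\[
\limsup_{l\to\infty}J^{R'}_{r,s}[l]\le J^R_{r,s}\qquad\text{for every }r.
\]
\end{lemma}

\begin{proof}
By (F3), $\limsup_lH^{R'}_{r,s}[l](t)\le H^R_{r,s}(t)$ for each $t$. For large $l$, the numbers $h$, $\varrho^+$ and $(\varrho+1)^+$ can be chosen independently of $l$. Choose $L$ with $H^R_{\varrho^+,s}(L)<1/2$. For large $l$, Lemma~\ref{l:cycle} then applies to $f^l$ and gives an integrable bound that does not depend on $l$. The reverse Fatou lemma finishes the proof.
\end{proof}

\begin{lemma}\label{l:enl}
If~\eqref{e:sys} satisfies {\rm(R)}, then so does some enlargement.
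\end{lemma}

\begin{proof}
Take a smooth $\bar b>0$ with $\bar b\,|\nabla W_i|\le1$ for all $i$. By~\eqref{e:fc}, the system $\dot x=f_\sigma(x,d)+\delta(x)w$ has forward complete subsystems for every smooth weight $0\le\delta\le\bar b$. Fix an integer $s\ge1$ and an $s$-tame ball $\B_R$. Let $(\psi_j)_{j\ge1}$ be a smooth locally finite partition of unity with compact supports, and put $R_j:=R+1-2^{-j}$.

Starting from $\delta_0=0$, we define $\delta_j:=\delta_{j-1}+\eps_j\psi_j\bar b$ with $0<\eps_j\le1$. Whatever $\eps_j$ is, the weights $\delta_j$ and $\delta_{j-1}$ agree outside a fixed ball $\B_\varrho$ with $\varrho\ge R+1$, so they give the same $T_\varrho$. Lemma~\ref{l:approx} therefore applies as $\eps_j\to0$. Choose $\eps_j$ so small that $\B_{R_j}$ is $s$-tame for $\delta_j$ and
\[
J^{R_j}_{r,s}[\delta_j]\le J^{R_{j-1}}_{r,s}[\delta_{j-1}]+2^{-j},\qquad r=1,\dots,j.
\]
The limit $\delta^{(s)}$ is smooth and positive. By (F3) and Fatou's lemma, $\B_{R+2}$ is $s$-tame for $\delta^{(s)}$.

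Now choose a smooth $b$ with $0<b\le\bar b$, and $b\le\delta^{(s)}$ outside $\B_s$ for every integer $s\ge1$. This is possible because only finitely many constraints act on each bounded set. Outside $\B_s$, a solution for the weight $b$ is a solution for $\delta^{(s)}$ with an input that is no larger. So the ball of radius $\max\{s,R+2\}$ is $s$-tame for $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Markov's inequality and the weak triangle inequality for $\alpha^{-1}$ give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate, with $\vartheta_\nu=\nu$. Enlargements are steerable, so under (c) Proposition~\ref{p:nec} gives (R) for an enlargement, and hence for~\eqref{e:sys}. This is (d).

Under (d), Lemma~\ref{l:enl} gives an enlargement that satisfies (R). It has the same undisturbed dynamics, so it satisfies (Z). Lemmas~\ref{l:glue} and~\ref{l:super} give (a).

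If~\eqref{e:sys} is steerable, the same chain of implications applies to it directly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:interp}]
By Markov's inequality, the estimate at switching instants gives (P) with $\vartheta_\nu=\tau_\nu$. For $d=0$, restarting at $\tau_\nu$ gives
\[
\PP(|x(t)|>\eps)\le\PP(\tau_\nu>t)+\PP(|x(\tau_\nu)|>a)+\Pw_{a,0}\bigl(\sup_u|x(u)|>\eps\bigr).
\]
Let $t\to\infty$, then $\nu\to\infty$, then $a\to0$. This yields (Z), and Theorem~\ref{t:main} applies.
\end{proof}

\subsection{The Lyapunov characterization}

Here $\sigma$ is of class M, and we write $z=(\sigma,x)$.

\begin{proof}[Proof of Theorem~\ref{t:lyap}, sufficiency]
Let $\|d\|\le s$ and $\rho(s)<R<|x_0|\le r$. Put $O_k(t):=\int_0^{t\wedge T_R}\one_{A_k}(z(u))\dd u$. By (S3) and Dynkin's formula, the process $\exp(2^{-k}O_k(t))\,V_k(z(t\wedge T_R))$ is a nonnegative supermartingale. The maximal inequality and (S1) give
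\begin{equation}\label{e:occ}
\PP(O_k(\infty)>u)\le v_k\exp(-2^{-k}u),\qquad v_k:=\sup_{i,\ 0<|x|\le r}V_k(i,x)/\alpha_1(R).
\end{equation}
The sets $A_k$ cover $E$, so $T_R\le\sum_kO_k(\infty)$. Also $\sum_k2^{-|j-k|/2}<6$. Hence $T_R>2^j$ forces $O_k(\infty)>2^{j-|j-k|/2}/6$ for some $k$. Therefore
\[
\sum_{j\ge0}2^jH^R_{r,s}(2^j)\le\Bigl(\sum_k2^kv_k\Bigr)\sum_{l\in\mathbb Z}2^l\exp\bigl(-2^{l-|l|/2}/6\bigr),
\]
which is finite by (S2). So (R) holds, and every ball of positive radius is $0$-tame.

For $d=0$, apply the maximal inequality to $\sum_kV_k(z(t\wedge T_R))$ and let $R\to0$. This gives $\Pw_{r,0}(\sup_t|x(t)|>\eps)\le\alpha_2(r)/\alpha_1(\eps)$, which is $0$-stability. Restarting at $T_R$ for small $R$ gives (Z). Theorem~\ref{t:main} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lyap}, necessity]
By Theorem~\ref{t:main} and Lemma~\ref{l:enl}, some enlargement $F_i(x,v):=f_i(x,d)+b(x)w$, where $v=(d,w)$, satisfies (Z) and (R). For a function $\kappa\ge0$, let $\Sigma_\kappa$ be the system
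\[
\dot x=F_\sigma(x,\kappa(x)v),\qquad\|v\|\le1.
\]
For this system write $J_\kappa(r,R):=J^R_{r,1}$ and $\pi_\kappa(r,R):=\Pw_{r,1}(\sup_t|x(t)|>R)$.

\textsl{Step 1: a gain margin.} We construct a $C^1$ function $\kappa$ which vanishes only at $0$ and tends to $\infty$ at infinity, such that the subsystems of $\Sigma_\kappa$ are forward complete and
\begin{equation}\label{e:margin}
J_\kappa(r,R)<\infty,\qquad\lim_{r'\to0}\pi_\kappa(r',R)=0\qquad\text{for all }r,R>0.
\end{equation}

Call $\kappa$ \emph{good} if it is smooth and bounded, vanishes near $0$, and has $J_\kappa(r,R)<\infty$ for all $r,R>0$. By $0$-stability, a good $\kappa$ satisfies all of~\eqref{e:margin}. The zero function is good, by (R), (Z) and Lemma~\ref{l:cycle}.

Given a good $\kappa$, consider two kinds of sequences $\kappa^l$:
\begin{enumerate}[(i)]
\item $\kappa^l=\kappa+\psi/l$, where $\psi\ge0$ is smooth with compact support in $\R^n\setminus\{0\}$;
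\item $\kappa^l(x)=\kappa(x)+\psi(|x|-l)$, where $\psi$ is smooth and increases from $0$ to $1$ on $[0,1]$, and is constant on either side.
\end{enumerate}
In both cases $\kappa^l\to\kappa$ locally uniformly. The $\kappa^l$ have a common bound, and they vanish on a common ball $\B_a$. Since $F$ satisfies (R), Lemma~\ref{l:approx} applies. We claim that $\kappa^l$ is good for large $l$, and that for $R'>R$
\begin{equation}\label{e:usc}
\limsup_lJ_{\kappa^l}(r,R')\le J_\kappa(r,R),\qquad\limsup_l\pi_{\kappa^l}(r,R')\le\pi_\kappa(r,R).
\end{equation}
The first inequality is Lemma~\ref{l:approx}.

For goodness, pick $a'$ with $\pi_0(a',a)\le1/4$. For large $l$, the ball $\B_{a'}$ is tame for $\Sigma_{\kappa^l}$. With probability at least $1/2$, an undisturbed solution from $\B_{a'}$ stays in $\B_a$ and reaches any given ball within a bounded time. Lemma~\ref{l:cycle} then shows that all balls are tame.

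For the second inequality, fix $\eta>0$. Pick $a''$ with $\pi_0(2a'',a\wedge R)\le\eta$, and $L$ such that every solution of $\Sigma_\kappa$ from $\B_r$ reaches $\B_{a''}$ by time $L$ with probability at least $1-\eta$. Apply (F3) on $[0,L]$, and restart on entering $\B_{2a''}$. The upper limit is then at most $\pi_\kappa(r,R)+2\eta$. This proves the claim.

Let $W_i,\chi$ be as in~\eqref{e:fc} for $F$, and define $\bar\kappa$ by $\chi(1+\bar\kappa)=\chi(1)+\min_iW_i$. Then $\bar\kappa\to\infty$ at infinity. If $\kappa\le1+\bar\kappa$, the subsystems of $\Sigma_\kappa$ are forward complete.

Starting from $\kappa_0=0$, build good functions $\kappa_j$ by alternating (i) and (ii). In the steps of type (i), use functions $\psi$ that form a locally finite partition of unity on $\R^n\setminus\{0\}$. After step $j$, pick $r_j>0$ with $\pi_{\kappa_j}(r_j,1/j)\le2^{-j}$. Put $a_j:=2-2^{-j}$. By~\eqref{e:usc}, in step $j$ we may take $l$ so large that, for $1\le k<j$,
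\begin{align*}
J_{\kappa_j}(k,a_j/k)&\le J_{\kappa_{j-1}}(k,a_{j-1}/k)+2^{-j},\\
\pi_{\kappa_j}(r_k,a_j/k)&\le\pi_{\kappa_{j-1}}(r_k,a_{j-1}/k)+2^{-j}.
\end{align*}
We also require that an increment of type (i) have $C^1$ norm at most $2^{-j}$, and that an increment of type (ii) be supported where $\bar\kappa\ge j$.

The limit $\kappa$ is $C^1$, vanishes only at $0$, tends to $\infty$, and satisfies $\kappa\le1+\bar\kappa$. By (F3) and Fatou's lemma, $J_\kappa(k,3/k)<\infty$ and $\pi_\kappa(r_k,3/k)\le2^{1-k}$ for all $k$. This gives~\eqref{e:margin}. From~\eqref{e:margin} and (F2) it also follows that $\pi_\kappa(r,R)\to0$ as $R\to\infty$.

\textsl{Step 2: a cover indexed by time scales.} A \emph{$\lambda$-solution} is a solution of $\Sigma_\kappa$ with $\|v\|\le\lambda$. For an open set $U\subset E$, let $O_U$ be the total time spent in $U$. Let $p_U(r)$ be the supremum of $\PP(z\text{ hits }U)$ over $\frac12$-solutions starting in $\B_r$.

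We construct a locally finite cover of $E$ by relatively compact open sets $U_k$, some of them empty, together with numbers $c_k>0$ and $\alpha_1\in\Kinf$, such that:
\begin{enumerate}[(C1)]
\item $\EE[O_{U_k}]\le2^{k-1}\PP(z\text{ hits }U_k)$ for every $\frac12$-solution;
\item $\sum_k2^kc_k\,p_{U_k}(r)<\infty$ for every $r$;
\item $c_k\ge\alpha_1(|x|)$ on $U_k$.
\end{enumerate}
For (C1), it suffices that $\PP(O_{U_k}>2^{k-2})\le1/2$ for all $\frac12$-solutions that start in $\overline{U_k}$. To see this, restart each time the occupation time reaches a multiple of $2^{k-2}$.

\emph{Odd indices.} By~\eqref{e:margin}, each annulus $\PSet\times\{2^{-j-1}<|x|<2^{1-j}\}$, $j\ge0$, meets this criterion for all large $k$. Give the annuli distinct odd indices $k$ of this kind, and set $c_k:=4^{-k}$.

\emph{Cells.} Fix $R\in\,]0,1/4[$ with $\pi_\kappa(R,1/2)\le1/4$, and write $H_r:=H^R_{r,1}$ for $\Sigma_\kappa$. Every point $(i,\bar x)$ with $|\bar x|\ge1$ is the centre of a \emph{cell} $D=\{i\}\times\{|x-\bar x|<\eps\}$, $\eps\le1/8$, with the following matching property. If $(i,x'),(i,x'')\in\overline D$ and $\lambda\in\{\frac12,\frac34\}$, then for each $\lambda$-solution from $(i,x')$ there is a $(\lambda+\frac14)$-solution from $(i,x'')$ with the same $T_R$.

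Indeed, choose $h$ so that $1$-solutions starting within $1/8$ of $\bar x$ move by at most $1/8$ in time $h$. Given the first solution $x$, put
\[
y(t):=x(t)+\max\{1-t/h,0\}\,(x''-x').
\]
On $[0,h]$ both paths stay within $1/2$ of $\bar x$, where $b$ and $\kappa$ are positive. There $y$ solves the enlarged system with the same $d$, and with $w$ changed by $O(\eps)$. So $y$ is a $(\lambda+\frac14)$-solution if $\eps$ is small. It depends measurably on $x''$.

\emph{Even indices.} Cover $\PSet\times\{|x|\ge1\}$ by a locally finite family of cells. Choose $\varrho_j\uparrow\infty$ with $\pi_\kappa(j,\varrho_j)\le8^{-j}$. The \emph{rank} of a cell is the least $j\ge1$ such that the cell lies in $\PSet\times\B_{\varrho_j+1}$ and all $\frac34$-solutions from its centre have $\PP(T_R>4^j)\le1/4$. Let $U_{2j+2}$ be the union of the finitely many cells of rank $j$.

By matching, a $\frac12$-solution from $\overline{U_{2j+2}}$ reaches $\B_R$ by time $4^j$ with probability at least $3/4$. It then stays in $\B_{1/2}$ forever with probability at least $3/4$. Since $9/16>1/2$, property (C1) holds.

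We next bound $p_{U_{2j+2}}(r)$ for $1\le r\le j-1$. By minimality of the rank, a cell of rank $j$ is of one of two kinds. Either it lies outside $\B_{\varrho_{j-1}}$, or some $\frac34$-solution from its centre has $\PP(T_R>4^{j-1})>1/4$. Cells of the first kind are hit with total probability at most $8^{1-j}$.

Let $\theta$ be the hitting time of the closure of the cells of the second kind. On $\{\theta<T_R\}$, continue from $\theta$ by the $1$-solution that matches the slow solution from the centre. The concatenation is a $1$-solution, and so
\[
\PP(\theta<T_R)\le4H_r(4^{j-1}).
\]
A hit after $T_R$ requires an excursion from $\B_R$ that reaches $|x|=3/4$. The expected number of these is at most $\sum_{l\ge1}4^{-l}=1/3$, and the same bound applies to each of them after a restart. Therefore
\[
p_{U_{2j+2}}(r)\le8^{1-j}+6H_r(4^{j-1}).
\]
Since $H_r$ is integrable and nonincreasing, $\sum_j4^jp_{U_{2j+2}}(r)<\infty$ for every $r$.

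By a diagonal argument over integer $r$, we can choose $c_{2j+2}\to\infty$ so slowly that (C2) holds. The smallest weight among the sets $U_k$ that meet $\{|x|=r\}$ is locally bounded below on $]0,\infty[$, and it tends to $\infty$ with $r$. So (C3) holds for some $\alpha_1\in\Kinf$.

\textsl{Step 3: value functions.} With suprema taken over $\frac12$-solutions from $z_0$, define
\[
u_k(z_0):=\sup\PP(z\text{ hits }U_k)+2^{1-k}\sup\EE[O_{U_k}].
\]
By (C1), $\one_{U_k}\le u_k\le2$, and $u_k\le2p_{U_k}(r)$ for $|x|\le r$.

For a fixed input $v$, both functionals are lower semicontinuous in $z_0$. This follows from continuous dependence on initial states and Fatou's lemma, because $U_k$ is open. By Lindel\"of's theorem, each supremum is then a supremum over countably many inputs, and nearly optimal inputs can be selected measurably. Concatenating at time $t$ shows that every $\frac12$-solution satisfies
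\begin{equation}\label{e:dpp}
u_k(z(0))\ge\EE\Bigl[u_k(z(t))+2^{1-k}\int_0^t\one_{U_k}(z(t'))\dd t'\Bigr].
\end{equation}

\textsl{Step 4: smoothing.} Using a partition of unity, choose a smooth $\delta$ on $\R^n\setminus\{0\}$ with $0<\delta(x)<|x|/2$, and with $\delta+|\nabla\delta|$ so small that two properties hold.

First, the open sets
\[
A_k:=\bigl\{(i,x):\{i\}\times(x+\B_{\delta(x)})\subset U_k\bigr\}
\]
cover $E$. Second, for each $e\in\B_1$, the map $x\mapsto y=x+\delta(x)e$ sends $\frac14$-solutions in $E$ to $\frac12$-solutions. The second property can be arranged because $\dot y=(I+e\nabla\delta(x)^{\mathrm T})\dot x$. Thus $y$ solves the enlarged system with the same $d$, and with $w$ changed by at most a locally bounded multiple of $\delta+|\nabla\delta|$.

Let $\phi$ be a smooth probability density supported in $\B_1$, and set
\[
V_k(i,x):=c_k\int u_k\bigl(i,x+\delta(x)e\bigr)\phi(e)\dd e.
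\]
The change of variables $y=x+\delta(x)e$ shows that $V_k$ is smooth. We have $V_k\le2c_k$ everywhere and $V_k\ge c_k$ on $A_k$, so (C3) gives (S1).

The sum in (S2) is at most $2\sum_k2^kc_k\,p_{U_k}(2r)$, which is finite by (C2). It tends to $0$ as $r\to0$, by~\eqref{e:margin} and dominated convergence. So it has a majorant $\alpha_2\in\Kinf$.

Choose $\rho\in\Kinf$ so that $|x|\ge\rho(|d|)$ implies $|d|\le\kappa(x)/4$. For such $(i,x,d)$, take the $\frac14$-solution from $(i,x)$ with constant input $v=(d/\kappa(x),0)$. Apply~\eqref{e:dpp} to its image under each of the maps above, average over $e$, divide by $t$, and let $t\downarrow0$. This gives
\[
\LL_dV_k\le-2^{1-k}c_k\one_{A_k}\le-2^{-k}V_k\one_{A_k},
\]
which is (S3).

Finally, $\sum_k2^kc_ku_k$ converges uniformly on bounded sets, and $V$ is its mollification. So $V$ is smooth and may be differentiated term by term. Its bounds follow from (S1)--(S3).
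\end{proof}

\section{Control Synthesis for ISS Disturbance Attenuation}\label{s:syn}

Consider a control-affine plant with an actuator disturbance,
\begin{equation}\label{e:plant}
\dot x=f_\sigma(x)+g_\sigma(x)(u+d),
\end{equation}
where $f_i$ and $g_i$ are locally Lipschitz and $f_i(0)=0$. The open-loop subsystems need not be forward complete. A \emph{controller} is a system $\dot\xi=a_\sigma(x,\xi)$, $u=k_\sigma(x,\xi)$, whose maps are locally Lipschitz and vanish at the origin. Static feedback is the case in which $\xi$ is absent. Properties of the closed loop refer to the whole state $(x,\xi)$, and include forward completeness of its subsystems.

\begin{theorem}\label{t:syn}
Let $\sigma$ be of class M or BH. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item under some controller, the closed loop with $d=0$ satisfies {\rm(Z)} and has a $0$-tame ball;
\item under some controller, the closed loop is robustly \iss{} in $L_1$ with respect to $d$.
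\end{enumerate}
\end{theorem}

Tameness cannot be omitted from (a). To see this, add a term $g(x)(u+d)$ with compactly supported $g$ to Example~\ref{x:radial}(i). The zero feedback makes this plant almost surely globally asymptotically stable. No controller changes the infinite mean passage times outside the support of $g$, so (b) fails.

\begin{proof}
Theorem~\ref{t:main} gives (b)$\Rightarrow$(a). For the converse, absorb the controller of (a) into the plant. We may then assume that $\dot x=f_\sigma(x)$ itself satisfies (Z) and (R). By Lemma~\ref{l:enl} and Theorem~\ref{t:main}, there is $b$ such that
\begin{equation}\label{e:model}
\dot\xi=f_\sigma(\xi)+b(\xi)w
\end{equation}
satisfies (R) and is \iss{} in $L_1$. We design a controller whose state solves~\eqref{e:model} with a bounded $w$ and stays close to $x$.

\textsl{Step 1: the controller.} Let $\Lambda(\zeta)$ be a smooth nondecreasing bound for the sizes and Lipschitz constants of the $f_i$ on $\B_\zeta$. Choose a smooth $\delta>0$ on $[0,\infty[$ with $\delta'<0$ and
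\begin{equation}\label{e:delta}
(\Lambda+2)\delta+\Lambda|\delta'|\le\min_{\B_\zeta}b.
\end{equation}
For example, take $\delta(\zeta)=\int_\zeta^\infty\ee^{-y}m(y)\dd y$, with $m$ smooth, positive, decreasing and small enough. Put
\[
e:=x-\xi,\qquad\zeta:=|\xi|+2|e|,\qquad\mu:=2+\Lambda|\delta'|/\delta,
\]
and use the controller
\[
\dot\xi=f_\sigma(x)+\mu(\zeta)e,\qquad u=-\delta(\zeta)^{-2}g_\sigma(x)^{\mathrm T}e.
\]

\textsl{Step 2: a pathwise estimate.} Completing a square gives $e\cdot\dot e\le-\mu|e|^2+\delta^2|d|^2/4$. Let $\eta:=|e|/\delta(\zeta)$. At almost every time at which $\eta>\|d\|$, we therefore have
\[
\tfrac{\mathrm d}{\mathrm dt}|e|\le-(\mu-\tfrac14)|e|,\qquad\dot\zeta\le\Lambda+\mu|e|-2(\mu-\tfrac14)|e|\le\Lambda.
\]
At such times $\frac{\mathrm d}{\mathrm dt}\log\eta\le-\mu+\frac14+\Lambda|\delta'|/\delta\le-1$. Hence
\begin{equation}\label{e:eta}
\eta(t)\le\max\{\eta(0)\ee^{-t},\|d\|\}.
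\end{equation}
By~\eqref{e:delta}, $|\dot\xi-f_\sigma(\xi)|\le(\Lambda+\mu)|e|\le b(\xi)\eta$. So $\xi$ solves~\eqref{e:model} with $|w|\le\eta$, and $|e|\le\delta(0)\eta$. In particular, the closed-loop subsystems are forward complete.

\textsl{Step 3: condition {\rm(Z)}.} Let $d=0$, and let the initial state range over a bounded set, on which $\eta(0)\le s'$. The \iss{} estimate for~\eqref{e:model} shows that the variables $\xi(t_0)$, $t_0\ge0$, are uniformly tight. Restart at $t_0^+$ and apply the same estimate, now with $|w|\le s'\ee^{-t_0}$. Letting $t\to\infty$ and then $t_0\to\infty$ gives (Z).

\textsl{Step 4: condition {\rm(R)}.} Let $\|d\|\le s$ with $s\ge1$, and let $\B_R$ be $s$-tame for~\eqref{e:model}. For initial states in $\B_r$, choose $s'\ge s$ that bounds $\eta(0)$. Let $\B_\varrho$ be $s'$-tame for~\eqref{e:model}, and put $t_0:=\log s'$ and $h:=h(\varrho,s')$.

Decompose at the last visit to $\B_\varrho$ before $t_0$, as in Lemma~\ref{l:glue}. The probability that $\xi$ avoids $\B_\varrho$ on $[t_0,t_0+t]$ is then at most
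\[
H^\varrho_{r,s'}(t)+(1+t_0/h)\,H^\varrho_{(\varrho+1)^+,s'}(t-\Delta),
\]
where $H$ refers to~\eqref{e:model}. This bound is integrable in $t$. After $t_0$ we have $|w|\le s$ by~\eqref{e:eta}. So by~\eqref{e:restart}, the further time needed to reach $\B_R$ also has an integrable worst-case tail, and hence so does the sum of the two times.

At that moment $|(x,\xi)|\le2R+\delta(0)s$. This radius does not depend on $r$, so the closed loop satisfies (R). Theorem~\ref{t:main} gives (b).
\end{proof}

\section{Remarks on Other Signals and Controllers}\label{s:concl}

For the two classes of switching signals treated here, the integrals~\eqref{e:key} together with the zero-input condition (Z) decide robust \iss. We have not treated the statistically slow signals of class G in~\cite{CL}, whose law is only partly known, nor diffusions, for which the exact steering in Proposition~\ref{p:nec} is unavailable.

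Our sufficient conditions cover deterministic disturbances, but the necessity proof uses disturbances that observe the switching signal. We do not characterize \iss{} for deterministic disturbances alone, or non-robust \iss{} of systems that are not steerable. Finally, the controller in Theorem~\ref{t:syn} is dynamic and mode-dependent. We do not know whether static feedback always suffices, or what the corresponding condition is for mode-independent controllers.

\end{document}
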